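# ON SHORT PATHS THROUGH DEGENERATE SOLUTIONS OF THE HITCHCOCK PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Merrill M. Flood [1] treated degeneracy in the Hitchcock problem without perturbing the data. When a trial solution falls into several trees, his step joins some of them in a single circuit, and so may introduce many new cells at once. The ε-method of Dantzig and Orden [2] introduces one cell at a time, and Flood expected the direct treatment often to be the better one. His steps follow edges of the transportation polytope, so the most that they can save is measured by distance in its graph. Brightwell, van den Heuvel, and Stougie [3] proved that this distance is $O(m+n)$ for an $m\times n$ problem, and Borgwardt, De Loera, and Finhold [4] obtained the Hirsch bound $m+n-1$. Neither bound draws any benefit from degeneracy. Much smaller bounds are known when every column total is 1. Balinski and Russakoff [5] showed that two steps suffice in the assignment problem, and Borgwardt [6] bounded the distance by the sum of the two largest row totals.¹

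This paper shows that degeneracy shortens paths exponentially in a far wider class of problems. Let the row and column totals be positive integers, with common sum $S$. Suppose that **some one vertex** has at most $s$ rows and columns in each of its trees. We prove that any two vertices with at most $\Delta$ positive cells in each row and column are then joined by
$$O(s\Delta\log^{14}(2S))$$
steps, even if neither of them is degenerate. Three consequences are:

(a) Take an $n\times n$ problem with random integral totals in $(K,2K]$, where $K\ge2$ is bounded by a power of $n$, and with independent uniform costs. With probability tending to 1, the northwest corner solution is within $(\log n)^{O(1)}$ steps of the optimum, whereas the ε-method needs $n-o(n)$ pivots however they are chosen.

(b) If all totals are positive integers at most $K$, the diameter is $O(K^2\log^{14}(2S))$.

(c) If all row totals are equal, all column totals are equal, and $m,n\ge3$, the diameter is $(m+n)/\gcd(m,n)$ to within a polylogarithmic factor.

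These are theorems about shortest paths. The paths are constructed from a knowledge of both ends, and the cost need not decrease along them. For arbitrary costs this last restriction cannot be removed, since a cost-decreasing path in the assignment problem may need $\lfloor n/2\rfloor$ steps [9]. No new computing procedure is claimed, and I have not tried to reduce the exponents.

## 2. The Problem

A *trial solution* is an $m\times n$ matrix satisfying

$$(2.1)\qquad \sum_jx_{ij}=r_i,\qquad \sum_ix_{ij}=c_j,\qquad x_{ij}\ge0 .$$

It is a *solution* if it minimizes $\sum d_{ij}x_{ij}$. The $r_i$ and $c_j$ are positive integers with $\sum r_i=\sum c_j=S$. Put
$$N=m+n,\qquad \lambda=2\lceil\log_2S\rceil+6 .$$
Note that $N\le2S$. All constants implied by $O$ are absolute.

Rows and columns are called *lines*, and $V$ is the set of all lines. Row $i$ has *weight* $r_i$, and column $j$ has weight $-c_j$. For $A\subseteq V$, let $w(A)$ be its total weight, and let $\Sigma(A)\subseteq[-S,S]$ be the set of weights of its subsets. We call $A$ *balanced* if $w(A)=0$. In that case $\Sigma(A)=-\Sigma(A)$, by taking complements.

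The *graph* of a trial solution has the lines as nodes and the positive cells as arcs. If it has no cycle, we speak of a *trial forest*. It is well known [7] that the trial forests are the vertices of the polytope (2.1), and that two of them, $X$ and $Y$, are adjacent exactly when the union $X\cup Y$ of their graphs has one cycle.

Passage between adjacent vertices is a *step*. It alternately adds and subtracts a number $\theta>0$, the *amount*, around the cycle. At least one cell *enters*, rising from 0 to $\theta$, and at least one *leaves*, falling from $\theta$ to 0. Let $\rho(X,Y)$ be the least number of steps from $X$ to $Y$.

We use three elementary facts.

(2.2) Every entry of a trial forest is the weight of a set of lines. (Delete the cell and take the tree containing its row.) In particular, amounts are integers.

(2.3) The graph of any trial solution contains that of a trial forest.

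(2.4) At most $t$ cells enter in a step from a forest of $t$ trees. (The forest has $N-t$ arcs, and a graph with one cycle has at most $N$.)

Given a trial forest $X$, the *load* $\ell(v)$ of a line is its number of positive cells in $X$, and $\ell(A)=\sum_{v\in A}\ell(v)\ge|A|$.

**Theorem 1.** *Let the totals be positive integers, and let $X$ and $Z$ be trial forests. If the lines of each tree of $Z$ have total load at most $\sigma$ with respect to $X$, then*
$$\rho(X,Z)=O(\sigma\lambda^{14}).$$

The bound stated in the Introduction follows by applying this twice with $\sigma=s\Delta$.

## 3. Fundamental Theorems

We need the following published results.

**Hirsch Theorem for Networks** [4, Theorem 1]. The polytope of feasible flows in a capacitated network with $a$ nodes and $e$ arcs has diameter at most $a+e-1$.

**Hobby–Rice Theorem** [10]. Given $e$ integrable functions on an interval, one can cut the interval at no more than $e$ points so that the union of alternate pieces carries exactly half the integral of each function.

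**Beck–Fiala Theorem** [11]. If the absolute values in each column of a real matrix sum to at most $t$, the columns can be given signs so that every signed row sum has absolute value at most $2t$.²

A *signed sum* of a list of numbers is a linear combination with coefficients $0,\pm1$.

**Lemma A.** *If no term of a sequence of integers in $[-S,S]$ is a signed sum of its predecessors, the sequence has fewer than $\lambda$ terms.*

Proof: Different subsequences have different sums, while $2^\lambda\ge64S^2>2\lambda S+1$. ∎

**Lemma B.** *If $X$ and $Y$ are trial forests and $X\cup Y$ has cyclomatic number $\mu$, then $\rho(X,Y)=O(\mu)$.*

Proof: Consider the face of trial solutions whose graphs lie in $X\cup Y$. Arcs on no cycle have constant entries there, so we delete them and adjust the totals. In each remaining component with an arc, mark the nodes of degree at least 3, or any one node if there are none. There are at most $2\mu$ marked nodes, and they cut the graph into at most $3\mu$ paths.

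Along each path, the flows measured in one direction differ by integral constants. Non-negativity thus confines one parameter to an interval, and after a translation the path acts as one capacitated arc. Delete arcs of capacity zero, and subdivide loops and parallel arcs. The face is then the flow polytope of a network with $O(\mu)$ nodes and arcs, and the Hirsch Theorem applies. ∎

## 4. The Method of Proof

A set of lines is *closed*, for a given trial forest, if it is a union of trees. A closed set is balanced and defines a subproblem. Any step of that subproblem is a step of the whole problem, and we say that it is made *inside* the set. A *round* consists of one step inside each of any number of disjoint closed sets.

Sections 5 and 6 show that every round can be replaced by $O(\lambda^7)$ steps. Steps of equal amount can be strung together in one long circuit. Steps of unequal amounts are broken into a few standard amounts, with the help of spare trees that contain cells of those sizes. The spare trees are made from some of the closed sets themselves, and those already made speed the making of more.

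Sections 7 and 8 show that $O(\sigma\lambda^7)$ rounds lead from $X$ to $Z$. We repeatedly halve $X$ along small sets of cells. The pieces are only approximately balanced, and we correct them with fragments of trees of $Z$ that have already been separated from the rest. With more pieces we can separate more trees of $Z$, so that both numbers double at each stage.³

## 5. Steps with Standard Amounts

**Lemma C.** *A round whose steps all have the same amount can be replaced by at most two steps, inside the union of its closed sets.*

Proof: Let the round lead from $X$ to $Y$ and consist of $q\ge2$ steps of amount $\theta$. Choose an entering cell $(u_i,v_i)$ of the $i$th step. Obtain $W$ from $Y$ by moving the entry $\theta$ from $(u_i,v_i)$ to $(u_i,v_{i+1})$, with indices modulo $q$.

The new cells join $q$ different trees of $Y$ cyclically. So $W\cup Y$ has one cycle, and since this cycle contains the cells $(u_i,v_i)$, the matrix $W$ is a trial forest. Deleting all the $(u_i,v_i)$ from $X\cup Y$ leaves a forest in which each $u_i$ is still connected to $v_i$. Adding the cells $(u_i,v_{i+1})$ gives $X\cup W$, which therefore also has one cycle. ∎

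Given positive integers $\delta_1,\dots,\delta_k$, called *denominations*, we say that a number is *payable* if it equals $\sum a_j\delta_j$ with all $a_j\in\{0,1,2\}$.

**Lemma D.** *Let $H$ be a set of integers in $[1,S]$, with $M\in H$ and $\max H\le3M/2$. All of $H$ is payable with fewer than $\lambda$ denominations, each of which is at most $M$ and is a difference of two members of $H\cup\{0\}$.*

Proof: Put $h_0=0$. Let $h_{k+1}$ be the least member of $H$ not payable with $\delta_1,\dots,\delta_k$, if there is one, and put $\delta_{k+1}=h_{k+1}-h_k$. This is positive, because $h_k=\delta_1+\dots+\delta_k$ and all smaller members of $H$ are payable.

If $\delta_{k+1}$ were a signed sum $\sum\gamma_j\delta_j$ of its predecessors, then $h_{k+1}=\sum(1+\gamma_j)\delta_j$ would be payable. Lemma A thus bounds the number of denominations.

If $h_{k+1}\le M$, then $\delta_{k+1}\le M$. Otherwise $M$ is already payable, so that $M\le2h_k$ and $\delta_{k+1}\le3M/2-M/2$. ∎

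A *kit* is a closed set with $2k$ marked cells lying in $2k$ different trees, two with entry $\delta_j$ for each $j$.

**Lemma E.** *Suppose a round has at most $R$ steps, all of payable amounts, and there are $R$ kits disjoint from each other and from the closed sets of the round. Then the round can be replaced by at most $8k$ steps, inside the union of these sets and kits. The kits are restored at the end.*

Proof: Consider first one step, from $X$ to $Y$, with entering cell $(u,v)$. Select marked cells of one kit whose entries sum to its amount. We make two passes through the selected cells.

In the first pass, for a selected cell $(a,b)$ with entry $\delta$, send $\delta$ around the cycle of the step, with the increase of $(u,v)$ replaced by
$$(u,b)\text{ up},\qquad (a,b)\text{ down},\qquad (a,v)\text{ up}.$$
No entry becomes negative, because the total sent never exceeds the amount of the step. The graph $X\cup Y$ without $(u,v)$ is a forest, and the two halves of each marked tree used earlier merely hang from $u$ and $v$. Hence the union of the graphs before and after this change has just one cycle, and that cycle loses $(a,b)$. The change is therefore a step of amount $\delta$.

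In the second pass, for each selected $(a,b)$, add $\delta$ to $(u,v)$ and $(a,b)$ and subtract it from $(u,b)$ and $(a,v)$. The union of the graphs before and after consists of $Y$ on the closed set, some hanging or separate trees, and one marked tree attached by two cells. This too is a step of amount $\delta$. At the end we have $Y$, with the kit restored.

Now give each step of the round its own kit. In each pass, treat corresponding marked cells of all the kits together by Lemma C. This takes at most $2\cdot2k\cdot2$ steps. ∎

The next lemma is used to make kits.

**Lemma F.** *Let cells in $k$ different trees have entries $y_1,\dots,y_k>0$. Let $x=\sum\epsilon_jy_j$, where $\epsilon_j=\pm1$, $\epsilon_1=1$, and $0<x\le y_1$. Then $O(k)$ steps inside the union of these trees produce a cell with entry $x$. The sequence of amounts depends only on the lists $(y_j)$ and $(\epsilon_j)$. Each amount is a signed sum of the $y_j$ and is at most $\max y_j$.*

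Proof: Let the cells be $(a_j,b_j)$. Consider the $k\times k$ problem in which row $a_j$ and column $b_j$ have total $y_j$. Once the given cells are deleted, these $2k$ lines lie in different trees. Hence forests and steps of the small problem give forests and steps of the large one.

In the small problem, place $x$ in $(a_1,b_1)$ and subtract it from the totals of $a_1$ and $b_1$. The set
$$\{a_j:\epsilon_j=1\}\cup\{b_j:\epsilon_j=-1\}$$
and its complement are now balanced. Choose a forest on each that meets the remaining totals. Together with $(a_1,b_1)$, which joins the two sets, these form a trial forest. Lemma B reaches it from the diagonal one in $O(k)$ steps. Each amount is an entry of a trial forest of the small problem, so (2.2) gives the last assertion. ∎

## 6. Steps with Arbitrary Amounts

**Theorem 2.** *If the totals are positive integers, every round can be replaced by $O(\lambda^7)$ steps.*

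Proof: Sort the steps of the round into $O(\lambda)$ classes, within each of which the ratio of any two amounts is at most $3/2$. It suffices to show that, if $q$ steps of one class remain, at least $q/4$ of them can be accomplished in $O(\lambda^5)$ steps, with nothing else changed. Indeed $q\le N$, so $O(\lambda)$ repetitions then finish the class.

Let these steps have closed sets $G_i$ and amounts $\theta_i$. Each $G_i$ contains a leaving cell, whose present entry is $\theta_i$. Put
$$R=\lfloor q/(160\lambda^4)\rfloor .$$
If $R=0$, make the steps one after another. Suppose then that $R\ge1$.

*Choice of indices.* There is a set $I$ of at least $q/2$ indices with this property:

(6.1) For each $i\in I$ and each $E\subseteq I$ with $|E|\le q/(2\lambda)$, the number $\theta_i$ is a signed sum of at most $\lambda$ of the $\theta_j$, $j\in I\setminus E$.

To find it, start with all indices. Whenever (6.1) fails, record $i$ and replace $I$ by $I\setminus E$. Necessarily $i\in E$, so the recorded indices are distinct. If this happened $\lambda$ times, those $\lambda$ recorded amounts, in reverse order, would contradict Lemma A. Hence fewer than $q/2$ indices are removed.

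*Choice of denominations.* Let $M=\min_I\theta_i$. Let $H$ consist of the signed sums of at most $2\lambda$ of the $\theta_i$, $i\in I$, that lie in $[1,\max_I\theta_i]$. Choose denominations for $H$ by Lemma D.

Let $\Phi$ consist of $M$ and the positive numbers $\theta_i-M$, $i\in I$. Its members are at most $M$. Each denomination is a sum of at most $4\lambda$ terms $\pm\theta_i$, and so of at most $8\lambda$ terms $\pm\varphi$ with $\varphi\in\Phi$, repetitions allowed. For each denomination fix one expression

$$(6.2)\qquad \delta=M-M\pm\varphi_1\pm\dots\pm\varphi_p,\qquad p\le8\lambda .$$

*Making one kit.* The first operation makes a separate cell for every term in two copies of each expression (6.2). There are at most $20\lambda^2$ such terms. By at most two applications of (6.1), the number $\varphi\in\Phi$ in any term is a signed sum of at most $2\lambda$ of the $\theta_j$, with distinct indices in $I$ that have not been used before. Some coefficient is $+1$, and $\varphi\le M\le\theta_j$. So Lemma F, applied to the leaving cells of the corresponding sets $G_j$, makes a cell with entry $\varphi$. The whole operation takes $O(\lambda^3)$ steps, all with amounts in $H$.

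The second operation applies Lemma F to these new cells, which lie in different trees, once for each copy of (6.2). This is permitted because $\delta\le M$. It completes the kit in $O(\lambda^2)$ steps, and their sequence of amounts is the same for every kit.

One kit uses at most $40\lambda^3$ indices, so $R$ kits use at most $q/(4\lambda)$. Since $\lambda\le q/(4\lambda)$, all the appeals to (6.1) needed for $R$ disjoint kits are valid.

*Making $R$ kits.* Make the first directly. With $R'$ kits in hand, make up to $R'$ more together. Their first operations form $O(\lambda^3)$ rounds with payable amounts, and take $O(\lambda^4)$ steps by Lemma E. Their second operations take $O(\lambda^2)$ steps by Lemma C. After $O(\lambda)$ doublings we have $R$ kits, at a cost of $O(\lambda^5)$ steps.

*Using the kits.* At least $q/4$ indices of $I$ are unused, and their amounts belong to $H$. Make the corresponding steps in $O(\lambda^4)$ rounds of at most $R$ steps each. By Lemma E this takes $O(\lambda^5)$ steps and restores the kits. Finally, retrace the steps that made the kits. These lie inside the union of the used sets $G_j$, and return those sets to their original state. ∎

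## 7. Divisions of the Lines

In this section and the next, $X$, $Z$, and $\sigma$ are as in Theorem 1. The *boundary* $\partial A$ of a set of lines is the number of positive cells of $X$ with exactly one end in $A$. Loads and boundaries always refer to the original $X$. We have $\partial A\le\ell(A)$, and the union, intersection, and difference of $A$ and $B$ each have boundary at most $\partial A+\partial B$.

A *division* is a partition of $V$ into balanced parts. Two divisions are *$\beta$-close* if they have a common coarsening such that, inside each of its parts, the boundaries of the parts of both divisions sum to at most $\beta$.

**Lemma G.** *Let $\mathcal P_0=\{V\},\mathcal P_1,\dots,\mathcal P_T$ be divisions, with consecutive ones $\beta$-close. Then $O(\beta T)$ rounds lead from $X$ to a trial forest in which every part of $\mathcal P_T$ is closed.*

Proof: Delete from $X$ the cells joining different parts of $\mathcal P_k$. In a part $A$, at most $\partial A$ lines are left short of their totals. Since $A$ is balanced, the row and column shortages have equal sums, and can be met with at most $\partial A$ cells within $A$. By (2.3), the resulting graph contains that of a trial forest $X_k$. In particular $X_0=X$.

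Each part of the common coarsening of $\mathcal P_k$ and $\mathcal P_{k+1}$ is closed for both $X_k$ and $X_{k+1}$. On that part, their union consists of cells of the forest $X$ and at most $\beta$ others. Apply Lemma B inside all these parts simultaneously. ∎

It remains to construct the divisions. Call the sets of lines of the trees of $Z$ *parcels*. They are balanced and have load at most $\sigma$.

**Lemma H.** *The parcels can be grouped into a sequence of layers, each a union of fewer than $\lambda$ parcels, so that $\Sigma(T)\subseteq\Sigma(L)$ whenever the parcel $T$ lies in a layer later than $L$.*

Proof: Begin a layer with $L$ empty. While some unused parcel $T$ has a number $x\in\Sigma(T)\setminus\Sigma(L)$, add $T$ to $L$ and record $x$. Since parcels are balanced and disjoint, $\Sigma(L)$ contains every signed sum of the numbers recorded for this layer. By Lemma A, fewer than $\lambda$ parcels are added. Repeat with the parcels that remain. ∎

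Each layer has load at most $\lambda\sigma$. Put $P=72\lambda^4$. Group consecutive layers into *generations* $W_0,\dots,W_h$, where $W_j$ has $2^jP$ layers, except that $W_h$ may have fewer. Then

$$(7.1)\qquad h<\lambda,\qquad \ell(W_j)\le2^jP\lambda\sigma .$$

Write $U_j=W_{j+1}\cup\dots\cup W_h$.

We next measure how far a set is from being balanced. For each $j\ge1$, consider all numbers in the sets $\Sigma(T)$, where $T$ is a parcel of $W_j$. By Lemma A, we can select fewer than $\lambda$ of these so that every one is a signed sum of those selected. Denote the selected numbers by $\varphi_\kappa$. The indices $\kappa$ are called *kinds*, and each generation has its own kinds.

List the lines of a parcel of $W_j$ in any order. For each initial segment, choose a vector of coefficients $0,\pm1$ that expresses its weight in terms of the $\varphi_\kappa$ of this generation. Choose the zero vector for the empty segment and for the whole parcel. The *type* $\tau(v)$ of a line is the vector of the segment ending at $v$ minus that of the preceding segment. Its coordinates for other generations are zero. Put $\tau=0$ on $W_0$, and extend $\tau$ additively to sets. If $\|\cdot\|$ denotes the sum of absolute values, then

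$$(7.2)\qquad |\tau_\kappa(v)|\le2,\qquad \|\tau(v)\|\le2\lambda,\qquad \tau(T)=0\ \text{ for every parcel }T,$$

$$(7.3)\qquad w(A)=\sum_\kappa\tau_\kappa(A)\varphi_\kappa\qquad\text{for }A\subseteq U_0 .$$

In the next two lemmas, partitions may contain empty sets.

**Lemma I.** *There are partitions $\mathcal A_0=\{V\},\mathcal A_1,\dots,\mathcal A_h$, each obtained by splitting every set of the preceding one in two, such that for $A\in\mathcal A_j$ and all $i$,*
$$\|\tau(A)\|\le8\lambda^3,\qquad \ell(A\cap W_i)\le2^{-j}\ell(W_i)+4\lambda^2\sigma,\qquad \partial A\le2\lambda^4\sigma .$$

Proof: List the trees of $X$ one after another. Within a tree, put first a node whose deletion leaves components of at most half the size, and then list those components in turn by the same rule. An arc that crosses a given position in the list is incident with the first node of a recursive block that straddles the position. At most $\log_2N+1\le\lambda$ blocks do so, and every degree is at most $\sigma$. Thus every initial segment has boundary at most $\lambda\sigma$.

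Represent the lines, in this order, by consecutive unit intervals. To split $A$, apply the Hobby–Rice Theorem to the functions $1_A\tau_\kappa$ and $1_{A\cap W_i}\ell$, which number at most $2\lambda^2$. Move each cut to the nearest integer. We obtain a set $B$ of lines with $\partial B\le2\lambda^3\sigma$. Each cut has moved across only part of one line, so both $A'=A\cap B$ and $A'=A\setminus B$ satisfy
$$\|\tau(A')\|\le\tfrac12\|\tau(A)\|+4\lambda^3,\qquad \ell(A'\cap W_i)\le\tfrac12\ell(A\cap W_i)+2\lambda^2\sigma .$$
Also $\partial A'\le\partial A+2\lambda^3\sigma$. Since $\tau(V)=0$ and $\partial V=0$, the lemma follows by induction. ∎

A *shuffle* of a partition pairs off its sets and redivides the union of each pair into two sets.

**Lemma J.** *Let $\mathcal B$ and $\mathcal C$ be partitions of the same subset of one generation into $2^j$ sets each. Suppose all their sets have $\|\tau\|\le x$ and $\ell\le y$. Then $2j$ shuffles lead from $\mathcal B$ to $\mathcal C$, through sets that all have*
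$$\|\tau\|\le x+4j\lambda^2,\qquad \ell\le y+2j\lambda\sigma .$$

Proof: The case $j=0$ is trivial. For $j>0$, pair off the sets of $\mathcal B$, and also those of $\mathcal C$. Form a matrix with a column for each line and a row $1_Uf$ for each union $U$ of a pair and each function $f$ among $\ell/\sigma$ and the $\tau_\kappa/2$ of this generation. There are at most $\lambda$ such functions, all bounded by 1, and each line lies in two unions.

By the Beck–Fiala Theorem, the lines can be colored red and blue so that, in each $U$, either color carries half of each $f$ with error at most $2\lambda$. The red and blue parts of each $U$ therefore have $\|\tau\|\le x+4\lambda^2$ and $\ell\le y+2\lambda\sigma$.

Shuffle both $\mathcal B$ and $\mathcal C$ into these parts. We now have two partitions of the red lines into $2^{j-1}$ sets, and two of the blue lines. Apply the induction hypothesis to both colors at once. ∎

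## 8. Proof of Theorem 1

We construct $O(\lambda^2)$ divisions, consecutive ones being $O(\lambda^5\sigma)$-close, that lead from $\{V\}$ to the division into layers.

*The form of the divisions.* Let $\kappa$ be a kind of a generation later than that of the layer $L$. By Lemma H, $L$ can be split into two sets of weights $\varphi_\kappa$ and $-\varphi_\kappa$. Call these a *plus token* and a *minus token* of kind $\kappa$. After the first division, every part will be of one of three sorts:

(i) a whole layer;

(ii) a *couple*, consisting of a plus and a minus token of the same kind, possibly from different layers;

(iii) a *working set* $A\subseteq U_0$, together with $|\tau_\kappa(A)|$ tokens of each kind $\kappa$, of sign opposite to that of $\tau_\kappa(A)$.

Parts of the third sort are balanced by (7.3).

An *exchange* replaces one or two working sets by at most three new ones with the same union. For each token that the new sets require, split one whole layer and take the appropriate half. The old tokens and the unused halves remain. The old and new working sets have the same total type, so these remaining tokens include equally many plus and minus tokens of each kind. Pair them into couples.

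All our working sets will satisfy

$$(8.1)\qquad \|\tau(A)\|\le12\lambda^3,\qquad \partial A=O(\lambda^5\sigma).$$

An exchange then involves a bounded number of working sets, and $O(\lambda^3)$ tokens and layers of load at most $\lambda\sigma$ each. Hence any number of disjoint exchanges, made together, lead to an $O(\lambda^5\sigma)$-close division.

*The stages.* First split $V$ into the layers of $W_0$ and the working set $U_0$. The latter has type zero, and $\partial U_0\le\ell(W_0)=O(\lambda^5\sigma)$, so the closeness condition holds.

At the beginning of stage $j$, for $j=0,\dots,h-1$, all layers of $W_j$ are whole parts, and the working sets are the $A\cap U_j$ with $A\in\mathcal A_j$. The stage consists of three operations.

1. If $A\in\mathcal A_j$ splits into $A',A''\in\mathcal A_{j+1}$, exchange $A\cap U_j$ for
$$A\cap W_{j+1},\qquad A'\cap U_{j+1},\qquad A''\cap U_{j+1}.$$
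Do this for all $A$ together.

2. Group the layers of $W_{j+1}$ into $2^j$ bundles of at most $2P$ layers each. By Lemma J, pass from the sets $A\cap W_{j+1}$ to these bundles in $2j$ shuffles. Each shuffle is a collection of disjoint exchanges.

3. The bundles have type zero, so they hold no tokens. Split each into its layers.

We check (8.1). Different generations use different coordinates, so the sets in operation 1 have $\|\tau\|\le8\lambda^3$. By (7.1) and Lemma I, the lines of $A\in\mathcal A_j$ in generations $0,\dots,j+1$ have total load at most
$$4P\lambda\sigma+4\lambda^3\sigma=O(\lambda^5\sigma).$$
With the boundary estimate of Lemma I, this bounds the boundaries in operation 1.

In operation 2 we may take $x=8\lambda^3$ and $y=2P\lambda\sigma+4\lambda^2\sigma$ in Lemma J. All the sets that occur then have $\|\tau\|\le12\lambda^3$ and load $O(\lambda^5\sigma)$. Operation 3 satisfies the closeness condition because a bundle has load at most $2P\lambda\sigma$.

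We also check the supply of layers. Stage $j$ makes at most $2\lambda$ collections of exchanges. Each creates at most $3\cdot2^j$ working sets, and each of these needs at most $12\lambda^3$ tokens. So at most $72\lambda^42^j=2^jP$ layers are split. All the kinds needed belong to generations later than $j$, and therefore the layers of $W_j$ suffice.

*Reassembling the layers.* After the last stage only whole layers and couples remain. Join two tokens if they form a couple, and also if they come from the same layer. This arranges the tokens in disjoint alternating cycles. A cycle with one couple is already a whole layer.

Two consecutive couples on a longer cycle can be regrouped as a whole layer and a couple. Do this for disjoint consecutive pairs of couples all around every cycle. A cycle of $k$ couples becomes one of $\lceil k/2\rceil$, and each regrouping involves only four tokens. Thus $O(\lambda)$ further divisions restore all the layers.

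*Conclusion.* There are $O(\lambda^2)$ divisions in all. By Lemma G, $O(\sigma\lambda^7)$ rounds lead from $X$ to a trial forest in which every layer is closed. The layers are closed for $Z$ also, and each has at most $\lambda\sigma$ lines. By Lemma B, $O(\lambda\sigma)$ more rounds reach $Z$. Theorem 2 replaces each round by $O(\lambda^7)$ steps, and Theorem 1 is proved. ∎

## 9. Small Totals and Equal Totals

**Corollary 1A.** *If the totals are positive integers with $r_i\le r$ and $c_j\le c$, the diameter is $O(rc\lambda^{14})$.*

Proof: Partition $V$ into minimal nonempty balanced sets, and choose a trial forest $Z$ in which they are closed. Following Lambert [14], list such a set by taking a row whenever the weight so far is at most 0, and a column otherwise. By minimality, the weights preceding the successive choices are distinct. All exceed $-c$, so there are at most $c$ rows, and their totals sum to at most $rc$. In any trial forest $\ell(v)\le|w(v)|$, by integrality. Theorem 1 therefore applies to every $X$, with $\sigma=2rc$. ∎

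**Corollary 1B.** *Let $m,n\ge3$ and $g=\gcd(m,n)$. If all row totals are equal and all column totals are equal, the diameter is at least $N/(6g)$ and is $O((N/g)\log^{14}N)$.*

Proof: Scale so that $r_i=n/g$ and $c_j=m/g$. Then $\lambda=O(\log N)$. Given $X$ and $Y$, add their loads. Deal the rows cyclically into $g$ sets in decreasing order of combined load, and do the same with the columns. These sets are balanced. The rows of each have load at most the average for a set plus the largest single load, hence at most $2N/g+2n/g$, and similarly for the columns. Apply Theorem 1 twice with $\sigma=6N/g$.

For the lower bound, the number of rows in a balanced set is a multiple of $m/g$. Every trial forest thus has at most $g$ trees and at least $N/2$ positive cells. Obtain $Y$ from any $X$ by permuting rows and columns at random. Each positive cell of $Y$ is positive in $X$ with probability at most $N/(mn)\le2/3$. So some $Y$ has at least $N/6$ positive cells outside $X$, and by (2.4) at most $g$ enter at each step. ∎

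In particular, the linear dependence on $\sigma$ in Theorem 1 cannot be improved. Some growth with $\lambda$ is necessary also.

**Theorem 3.** *Let $m=2k$, $n=3k$, $r_i=3$, and $c_j=2$. For large $k$, the diameter is at least a positive constant times $\log k/\log\log k$.*

Proof: Take a tree on the $2k$ rows with all degrees 1 or 3 and with diameter $O(\log k)$. Subdivide each arc by a column, with entries 1 and 1, and attach a column to each leaf with entry 2. This gives a trial forest $X$ that is one tree, of diameter $D=O(\log k)$.

Along any path from $X$, let $a_t$ count the cells outside $X$ that have entered in the first $t$ steps. The forest reached differs from $X$ by a combination of the cycles that these cells form with $X$. It thus lacks at most $Da_t$ cells of $X$, and has at most $1+Da_t$ trees. By (2.4), $a_{t+1}\le a_t+1+Da_t$, whence $1+Da_t\le(D+1)^t$.

But there is a trial forest of $k$ trees, each with two rows and three columns. Reaching it requires $(D+1)^t\ge k$. ∎

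## 10. The Random Case

Let $m=n$, let $K\ge2$ be an integer, and put $\Lambda=\lceil\log_2nK\rceil$. Choose the totals uniformly among all lists with entries in $\{K+1,\dots,2K\}$ and $\sum r_i=\sum c_j$. Then $\lambda=O(\Lambda)$.

**Theorem 4.** *For these random totals, the following holds with probability at least $1-1/n$. For all trial forests $X$ and $Y$, if $\Delta$ is the largest number of positive cells in a line of either, then*
$$\rho(X,Y)=O(\Delta\Lambda^{17}).$$
*If $X$ and $Y$ have no positive cell in common, then also $\rho(X,Y)\ge\Delta$.*

Proof: In one step at most one cell enters, and one leaves, in each line. This gives the lower bound. For the upper bound, it suffices by Theorem 1 to find a division into parts of $O(\Lambda^3)$ lines.

Draw the totals independently. The two grand totals are then independent and identically distributed, with at most $nK$ possible values, so they agree with probability at least $1/(nK)$. We may therefore discard an event of probability $2^{-2\Lambda}$ in this independent model.

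For $z=(z_0,\dots,z_\Lambda)$ with entries in $\{K+1,\dots,2K\}$, let $f(z)$ be the least multiple of $K$ of the form $z_0+\sum_{i\in I}z_i$ with $\emptyset\ne I\subseteq\{1,\dots,\Lambda\}$, if there is one. For fixed $z_0$ and random remaining entries, these sums are uniform and pairwise independent modulo $K$. For $n\ge3$, Chebyshev's inequality shows that $f$ is undefined with probability at most $K/(2^\Lambda-1)\le1/2$. Also, $f$ takes at most $2\Lambda+2$ values.

A *batch* consists of $\Lambda+1$ rows and $\Lambda+1$ columns, which we index from 0. Fix an integer $x\in[0,K/2]$. With probability at least $1/4$, both $r_0-x$ and $c_0$ lie in $\{K+1,\dots,2K-x\}$. Given this, the vectors $(r_0-x,r_1,\dots,r_\Lambda)$ and $(c_0,\dots,c_\Lambda)$ are independent and identically distributed. Their values of $f$ are then defined and equal with probability at least $1/(8\Lambda+8)$. Hence the batch has a subset of weight $x$ with probability at least $1/(32\Lambda+32)$. The same holds for $-x$, by symmetry.

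A collection of $192\Lambda(\Lambda+1)$ disjoint batches therefore has subsets of all integral weights in $[-K/2,K/2]$, except with probability $(K+1)e^{-6\Lambda}$. Eight successful collections supply all weights in $[-2K,2K]$. Let $L=O(\Lambda^3)$ be four times the number of rows in eight collections. If $n<L$, the trivial division suffices.

Otherwise partition $V$ in advance into blocks $A_1,\dots,A_k$, each having equally many rows and columns, between $L$ and $2L$ of each. Designate eight collections in every block. By Hoeffding's inequality, $|w(A_i)|>LK/2$ has probability at most $2e^{-L/8}$. So, except with probability
$$n\bigl(8(K+1)e^{-6\Lambda}+2e^{-L/8}\bigr)\le2^{-2\Lambda},$$
all the collections succeed and all $|w(A_i)|\le LK/2$. Then $\Sigma(A_i)$ contains every integer in $[-LK/2,LK/2]$, because the rows or columns outside the collections approximate any such integer to within $2K$.

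Suppose now that $w(V)=0$. Order the blocks so that all partial sums of their weights lie in this interval, by always taking next a block of sign opposite to the current sum when that sum is not zero. Choose $T_i\subseteq A_i$ so that $A_1\cup\dots\cup A_{i-1}\cup T_i$ is balanced. The sets
$$T_1,\qquad (A_i\setminus T_i)\cup T_{i+1}\quad(i<k),\qquad A_k\setminus T_k$$
form a division into parts of at most $8L$ lines. ∎

We can now compare the two treatments of degeneracy. A pivot of the ε-method replaces one cell in a basis of $2n-1$ cells.

**Theorem 5.** *Let the totals be random as above, and let the costs $d_{ij}$ be uniform on $[0,1]$, independent of each other and of the totals. Let $X^0$ be the northwest corner trial forest, and let $Y$ be the solution. With probability tending to 1 as $n\to\infty$:*

*(i) there is a path of $O(\Lambda^{19})$ steps from $X^0$ to $Y$, not necessarily of decreasing cost;*

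*(ii) from a given basis chosen independently of the costs, every sequence of pivots that reaches $Y$ has at least $n-o(n)$ terms.*

Proof: The solution is almost surely unique, and so is a trial forest. We bound the costs of its positive cells by a familiar expansion argument (compare [15]). Call a cell *cheap* if its cost is at most $p=70(\ln n)/n$.

With probability tending to 1, every set of $a\ge1$ rows has cheap cells in at least $\min(4a,0.9n)$ columns, and likewise with rows and columns interchanged. Indeed, a failure specifies $a$ rows and fewer than $4a$ columns, together with at least $an/10$ cells that are not cheap. Its probability is at most $n^{5a}e^{-pan/10}=n^{-2a}$.

Direct the cheap cells from row to column, and the positive cells of $Y$ from column to row. Any two totals are within a factor of 2, so the positive cells in any $a$ rows meet at least $a/2$ columns, and conversely. Consequently each row reaches at least $0.9n$ columns by paths of $O(\log n)$ arcs. Similarly, each column is reached from at least $0.45n$ columns by such paths. These two sets of columns meet, so every row reaches every column in $O(\log n)$ arcs.

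Take optimal dual prices, so that $v_j-u_i\le d_{ij}$, with equality on the positive cells of $Y$. The price rises by at most $p$ along each directed arc. Hence every positive cell of $Y$ has cost $O((\log^2n)/n)$.

By Chernoff's inequality, with probability tending to 1 each line has only $O(\log^2n)$ cells of so small a cost. The forest $X^0$ has at most three positive cells in a line. Theorem 4 now gives (i).

The given basis contains $O(\log^2n)$ cells of so small a cost in expectation, and hence $o(n)$ with probability tending to 1. Since $Y$ has at least $n$ positive cells, (ii) follows. ∎

The integrality of the totals is essential in (i).⁴

## Footnotes

1. De Loera and Kim [7] survey the graphs of transportation polytopes. Black, Kafer, and Sanità [8] study the different question of how many degenerate pivots are needed to follow one prescribed edge.

2. The theorem is stated in [11] for incidence matrices, and the same proof gives the form used here. Move a vector from 0 within $[-1,1]^k$, fixing coordinates when they reach $\pm1$. Keep at zero every row sum whose row has absolute sum greater than $t$ over the unfixed columns. There are fewer such rows than unfixed columns, so motion is always possible. Once a row is released, its sum changes by at most $2t$.

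3. Several ingredients are borrowed. The circuit through many trees is Flood's, and its double use in Lemma C is the device of Balinski and Russakoff [5]. The consecutive differences of Lemma D adapt an argument of Kane, Lovett, and Moran [12]. Lemma A is the standard bound for dissociated sets. Lemma I is a form of necklace splitting, and Lemma J follows the recursion of a Beneš network [13]. Sharper results on random subset sums than those of Section 10 are known in related models [16]. As far as I know, Theorems 1 and 2 and their consequences are new, as are the constructions with kits and tokens.

4. If the totals are real numbers and no nonempty proper set of lines is balanced, every trial forest is a tree, and by (2.4) each step introduces just one cell. The proof of (ii) uses only that the totals lie within a factor of 2 of each other. For such real totals it therefore gives $\rho(X^0,Y)\ge n-o(n)$ with probability tending to 1.
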